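# Shrinkage by the statistical dimension for a location parameter restricted to a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation, under quadratic loss, of a location vector $\theta$ that is known to lie in a closed convex cone $\mathcal C$. For polyhedral cones, the projection $PX$ of the observation onto $\mathcal C$ is improved by a James–Stein factor whose constant changes with the face containing $PX$. We show that this random dimension can be replaced by one number, the statistical dimension $d$ of the cone. If $d>2$ and $X\sim N_p(\theta,I)$, then $\{1-a/(2+\|PX\|^2)\}PX$ dominates $PX$ on $\mathcal C$ for $0<a\le 2(d-2)$. No condition on the boundary of $\mathcal C$ is needed. The range of $a$ is exact for every cone containing a line, and the offset 2 is the smallest for which this range is valid for all cones. Given a residual vector of dimension $k\ge1$, a corresponding estimator with range $2(d-2)/(k+2)$ dominates $PX$ simultaneously for all nondegenerate spherically symmetric distributions with finite second moment. The proofs rest on a lower bound for averages of the divergence of $P$, obtained from the inequalities of Minkowski and Ehrhard.

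**Keywords** Convex cones · Degrees of freedom · James–Stein estimator · Minkowski's inequality · Quadratic loss · Spherically symmetric distribution · Statistical dimension

## 1 Introduction

This paper has two aims. One is to find the number that plays the part of the dimension in the James–Stein theorem when a normal mean is restricted to a closed convex cone $\mathcal C\subset\mathbb R^p$, $\mathcal C\neq\{0\}$. The other is to show that the same number serves in the model $(X,U)\sim \mathrm{SS}_{p+k}(\theta,0)$, in which the law of $(X-\theta,U)$ is orthogonally invariant, $\dim X=p$ and $\dim U=k\ge1$. The loss is $\|\delta-\theta\|^2$, and domination always refers to the parameter space $\mathcal C$. The estimator to be improved is the projection $PX$ of $X$ onto $\mathcal C$.

For a subspace the answer is its dimension; see James and Stein (1961) and, for spherical symmetry, Cellier and Fourdrinier (1995). For the positive orthant, Chang (1982) shrinks when $X$ falls inside the cone, and Ouassou and Strawderman (2002) give a spherically symmetric version. Sengupta and Sen (1991) shrink on every face of dimension at least 3, with a constant adapted to the face; see also Amirdjanova and Woodroofe (2004). Kuriki and Takemura (2000) treat piecewise smooth boundaries by means of a data-dependent dimension that involves curvature. Fourdrinier, Strawderman and Wells (2006), hereafter FSW, carry these constructions over to spherical symmetry. By their Theorem 2, if $\mathcal C$ is polyhedral with nonempty interior and $p\ge3$, then $PX$ is dominated by

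$$
\left(1-\frac{(D(X)-2)_+\,\|U\|^2}{(k+2)\,\|PX\|^2}\right)PX, \tag{1}
$$

where $D(X)$ is the dimension of the face whose relative interior contains $PX$.

The estimator (1) jumps as $PX$ passes from one face to another, which is why FSW need Stein identities for functions that are not weakly differentiable. Moreover, their risk comparison is valid for every $\theta\in\mathbb R^p$, so it makes no use of the restriction. This suggests a question. *Once $\theta$ is known to lie in $\mathcal C$, can $D(X)$ be replaced by a constant depending only on the cone?*

We show that it can. The constant is the statistical dimension of Amelunxen et al. (2014),

$$
d=E\|PZ\|^2,\qquad Z\sim N_p(0,I).
$$

Suppose $d>2$. When $X\sim N_p(\theta,I)$, the projection is dominated by

$$
\delta_{a,b}(X)=\left(1-\frac{a}{b+\|PX\|^2}\right)PX \tag{2}
$$

for $0<a\le2(d-2)$ and $b\ge2$. The form of the factor goes back to Stein (1956). When $(X,U)\sim\mathrm{SS}_{p+k}(\theta,0)$ is nondegenerate with finite second moment, the projection is dominated by

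$$
\tilde\delta_{a,b}(X,U)=\left(1-\frac{a\|U\|^2}{b\|U\|^2+\|PX\|^2}\right)PX \tag{3}
$$

for $0<a\le2(d-2)/(k+2)$ and $b\ge2/k$ (we put $0/0=0$). These are the classical ranges of $a$, with $d$ in place of $p$. The estimators are continuous, they depend on $X$ only through $PX$, and the conditions do not involve the ambient dimension.

The closest earlier use of the restriction known to us is by Fourdrinier et al. (2003). For orthants and suborthants they obtain improvements of the form $PX+\|U\|^2g(X)$ by treating the constrained coordinates one at a time. We know of no earlier result on (2) or (3) for general cones.

The mean of $D(Z)$ is $d$, but our results do not follow by averaging (1). The factor is strongest where $\|PX\|$ is small, and there $D(X)$ tends to be small too. For the orthant, (2) with $b=0$ even has infinite risk at $\theta=0$. We therefore need an inequality for weighted means of $D$. The completeness argument by which FSW pass from the normal law to spheres applies to identities and does not preserve inequalities. For this reason we prove our inequality for uniform distributions on certain convex bodies, from which both models are reached by mixing.

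Section 2 contains that inequality, and Sect. 3 the domination results. Positive part estimators are treated in Sect. 4 and the sharpness of the constants in Sect. 5. Section 6 gives examples and Sect. 7 some comments. A lemma on the distribution of $\|PZ\|^2$ is proved in the Appendix.

## 2 On averages of the divergence of a projection

Let $\mathcal C^*=\{v:\langle v,x\rangle\le0\text{ for all }x\in\mathcal C\}$ be the polar cone and $Q$ the projection onto it. We use the standard relations

$$
x=Px+Qx,\quad \langle Px,Qx\rangle=0,\quad \|Px\|=\operatorname{dist}(x,\mathcal C^*),\quad \|Qx\|=\operatorname{dist}(x,\mathcal C).
$$

The function $T(x)=\|Px\|^2$ is convex and continuously differentiable, with $\nabla T=2P$. As $P$ is 1-Lipschitz, $D=\operatorname{div}P$ exists almost everywhere, and $0\le D\le p$. This is the "degrees of freedom" of Meyer and Woodroofe (2000). For a polyhedral cone it agrees almost everywhere with the face dimension in (1). Stein's (1981) identity gives $E[D(Z)]=E\langle Z,PZ\rangle=d$.

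The restriction on $\theta$ will enter through the inequality

$$
\|Q(x+h)\|\le\|Qx\|\qquad (x\in\mathbb R^p,\ h\in\mathcal C), \tag{4}
$$

which holds because $Px+h\in\mathcal C$.

Write $|K|$ for the volume of a set $K$, and put

$$
\psi(\alpha)=\log E\exp\{\alpha T(Z)/2\},\qquad \alpha<1 .
$$

Lemma 2 in the Appendix shows that

$$
\psi\Big(\frac{s}{1+2s}\Big)-\psi(-s)>s(1-s)\,d\qquad(s>0). \tag{5}
$$

We also need Minkowski's first inequality (Schneider 2014, Theorem 7.2.1). If $K$ and $L$ are convex bodies in $\mathbb R^p$, $n(x)$ is the outer unit normal of $K$ and $\sigma$ is surface measure, then

$$
\int_{\partial K}\max_{v\in L}\langle n(x),v\rangle\,\mathrm d\sigma(x)\ge p\,|K|^{1-1/p}|L|^{1/p}. \tag{6}
$$

**Theorem 1** *Let $\theta\in\mathcal C$ and $s>0$, and suppose that $K=\{x:\|x-\theta\|^2+sT(x)\le c\}$ has positive volume. Then*

$$
\frac1{|K|}\int_K D(x)\,\mathrm dx>(1-s)\,d .
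$$

*Proof* Put $t=s/(1+s)$ and $y=s/(1+2s)$, so that $(1+t)(1-y)=1$. Let

$$
V(x)=\|x-\theta\|^2+sT(x)-t\|\theta\|^2,\qquad x_0=\frac{\theta}{1+s}.
$$

Since $x_0\in\mathcal C$, (4) gives

$$
T(x_0+v)=\|x_0+v\|^2-\|Q(x_0+v)\|^2\ge\|x_0\|^2+2\langle x_0,v\rangle+T(v).
$$

Using $x_0-\theta=-sx_0$ and $t\|\theta\|^2=s(1+s)\|x_0\|^2$, we obtain

$$
V(x_0+v)\ge\|v\|^2+sT(v). \tag{7}
$$

As $K$ has positive volume, it is therefore a convex body of the form $\{V\le r^2\}$ with $r>0$.

We compare $K$ with the convex bodies

$$
L_\alpha=\{v:(1-\alpha)\|Pv\|^2+\|Qv\|^2\le r^2\},\qquad\alpha<1 .
$$

The function defining $L_\alpha$ equals $\|v\|^2-\alpha T(v)$ and is positively homogeneous of degree 2. Hence $|L_\alpha|$ is a constant multiple of $\int\exp[-\{\|v\|^2-\alpha T(v)\}/2]\,\mathrm dv$, the constant being free of $\alpha$. In other words, $|L_\alpha|=|L_0|e^{\psi(\alpha)}$. By (7), $K\subset x_0+L_{-s}$, and so

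$$
|L_y|/|K|\ge\exp\{\psi(y)-\psi(-s)\}. \tag{8}
$$

Next consider the Lipschitz vector fields

$$
w(x)=\tfrac12\nabla V(x)=x-\theta+sPx,\qquad u(x)=(1+s)Px-\theta .
$$

Expanding the squares gives

$$
\begin{aligned}
\|w\|^2&=\|x-\theta\|^2+(2s+s^2)T(x)-2s\langle Px,\theta\rangle,\\
t\|u\|^2&=(s+s^2)T(x)-2s\langle Px,\theta\rangle+t\|\theta\|^2,
\end{aligned}
$$

so that $V=\|w\|^2-t\|u\|^2$. Also $w-u=Qx\in\mathcal C^*$, which implies $\|Pw\|\le\|u\|$. At every $x\in\partial K$ we thus have

$$
r^2\le\|w\|^2-t\|Pw\|^2 . \tag{9}
$$

In particular $w\ne0$ there, and $n=w/\|w\|$.

Let $x\in\partial K$ and $v\in L_y$. The products $\langle Pw,Qv\rangle$ and $\langle Qw,Pv\rangle$ are nonpositive. Therefore, by (9),

$$
\begin{aligned}
2\langle w,v\rangle&\le2\langle Pw,Pv\rangle+2\langle Qw,Qv\rangle\\
&\le(1+t)\|Pw\|^2+(1-y)\|Pv\|^2+\|Qw\|^2+\|Qv\|^2\\
&\le\|w\|^2+t\|Pw\|^2+r^2\le2\|w\|^2 .
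\end{aligned}
$$

This says that $\max_{v\in L_y}\langle n,v\rangle\le\langle n,w\rangle$ on $\partial K$. Since $\operatorname{div}w=p+sD$, the divergence theorem, (6) and (8) yield

$$
p+\frac s{|K|}\int_KD\,\mathrm dx=\frac1{|K|}\int_{\partial K}\langle n,w\rangle\,\mathrm d\sigma
\ge p\left(\frac{|L_y|}{|K|}\right)^{1/p}\ge p+\psi(y)-\psi(-s).
$$

The result now follows from (5). □

**Corollary 1** *Let $\theta\in\mathcal C$ and $s>0$. Let $\omega(x)$ be a nonnegative, nonincreasing function of $\|x-\theta\|^2+sT(x)$ with $0<\int\omega\,\mathrm dx<\infty$. Then*

$$
\int D\,\omega\,\mathrm dx>(1-s)\,d\int\omega\,\mathrm dx .
$$

*Proof* For $z>0$, the set $\{\omega>z\}$ is either null or differs by a null set from a body $K$ of Theorem 1. Apply the theorem to these sets and integrate over $z$. □

## 3 Improved estimation when θ is restricted to a convex cone

From now on $T$ and $D$ stand for $T(X)$ and $D(X)$ inside expectations. We write $\Delta(\theta)$ for the risk of the estimator under discussion minus the risk of $PX$. Since $\langle PX,X-PX\rangle=0$, an estimator $(1-\phi)PX$ has

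$$
\Delta(\theta)=E_\theta\big[\phi^2T-2\phi\,\langle PX,X-\theta\rangle\big]. \tag{10}
$$

We begin with the normal case.

**Theorem 2** *Let $X\sim N_p(\theta,I)$, and let $\mathcal C$ be a closed convex cone with $d>2$. If $0<a\le2(d-2)$ and $b\ge2$, then $\delta_{a,b}$ dominates $PX$. More precisely, for every $\theta\in\mathcal C$,*

$$
\Delta(\theta)<-a\{2(d-2)-a\}\,E_\theta\left[\frac{T}{(b+T)^2}\right]. \tag{11}
$$

*Proof* Stein's identity turns (10) into

$$
\Delta(\theta)=a\,E_\theta\left[\frac{(a+4)T}{(b+T)^2}-\frac{2D}{b+T}\right], \tag{12}
$$

which is valid for all $a,b>0$ and all $\theta\in\mathbb R^p$. For $\theta\in\mathcal C$ and $s>0$, Corollary 1 gives

$$
E_\theta[De^{-sT/2}]>(1-s)\,d\,E_\theta[e^{-sT/2}].
$$

Multiply by $e^{-sb/2}/2$ and integrate over $s>0$. Because $b\ge2$, we get

$$
E_\theta\left[\frac D{b+T}\right]>d\,E_\theta\left[\frac1{b+T}-\frac2{(b+T)^2}\right]\ge d\,E_\theta\left[\frac T{(b+T)^2}\right]. \tag{13}
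$$

Substitution in (12) proves (11). □

*Remark 1* The saving can be large. Take $a=d-2$ and $b=2$, and let $\tau=E_\theta T$. The Gaussian Poincaré inequality gives $E_\theta T^2\le\tau^2+4\tau$. Jensen's inequality for the size-biased law of $T$ then gives $E_\theta[T/(2+T)^2]\ge\tau/(\tau+6)^2$. Hence

$$
\Delta(\theta)<-\frac{(d-2)^2\,\tau}{(\tau+6)^2}.
$$

At $\theta=0$ the projection has risk $\tau=d$. The risk of $\delta_{d-2,2}$ there is less than $16d(d+2)/(d+6)^2$, and so less than 16, whatever the cone.

We turn to the spherically symmetric case. The exponential weights of the last proof are replaced by truncated powers.

**Theorem 3** *Let $(X,U)\sim\mathrm{SS}_{p+k}(\theta,0)$, with $k\ge1$, have a finite second moment and not be a point mass. Let $\mathcal C$ be a closed convex cone with $d>2$. If $0<a\le2(d-2)/(k+2)$ and $b\ge2/k$, then $\tilde\delta_{a,b}$ dominates $PX$. More precisely, for every $\theta\in\mathcal C$,*

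$$
\Delta(\theta)<-a\left\{\frac{2(d-2)}{k+2}-a\right\}E_\theta\left[\frac{\|U\|^4\,T}{(b\|U\|^2+T)^2}\right]. \tag{14}
$$

*Proof* The factor in (3) is bounded, so all the expectations are finite. Given $\|X-\theta\|^2+\|U\|^2=R^2$, the vector $(X,U)$ is uniform on a sphere. Both sides of (14) vanish when $R=0$. It is therefore enough to prove (14) for the uniform distribution on a sphere of radius $R>0$.

Put $\gamma=k/2$ and $S=R^2-\|x-\theta\|^2$. Then $\|U\|^2=S(X)$, and $X$ has density $\kappa S^{\gamma-1}$ on the ball $B=\{S>0\}$, for a constant $\kappa>0$. On $B$ define

$$
W=\int_0^S\frac{z^\gamma}{T+bz}\,\mathrm dz,\qquad M=\int_0^S\frac{Tz^\gamma}{(T+bz)^2}\,\mathrm dz .
$$

Then $0\le M\le W\le S^\gamma/(b\gamma)$, and $M=-T\,\partial W/\partial T$ for $T>0$. The field $W\,Px$ vanishes on $\partial B$, and integrating its divergence gives

$$
2\int_B\frac{S^\gamma}{T+bS}\,\langle Px,x-\theta\rangle\,\mathrm dx=\int_B(WD-2M)\,\mathrm dx .
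$$

To justify this, first replace $T+bz$ by $T+\varepsilon+bz$ in $W$, which makes the field Lipschitz. Then let $\varepsilon\downarrow0$, using the bounds just stated and the integrability of $S^{\gamma-1}$ on $B$. Thus (10) becomes

$$
\Delta(\theta)=\kappa a\int_B\left\{\frac{aTS^{\gamma+1}}{(T+bS)^2}+2M-WD\right\}\mathrm dx. \tag{15}
$$

Let $m(s)=(1+bs)^{-\gamma-1}$. The substitution $z=(S-sT)/(1+bs)$ gives the first of the representations

$$
W=\int_0^\infty(S-sT)_+^\gamma\,m(s)\,\mathrm ds,\qquad M=\int_0^\infty(S-sT)_+^\gamma\,\{s\,m(s)\}'\,\mathrm ds .
$$

For $T>0$ the second follows from the first by an integration by parts, since $T\,\partial/\partial T$ and $s\,\partial/\partial s$ act in the same way on $(S-sT)_+^\gamma$. For $T=0$ both of its sides vanish. The hypothesis $b\gamma\ge1$ implies

$$
\{s\,m(s)\}'=\frac{1-b\gamma s}{1+bs}\,m(s)\le(1-s)_+\,m(s).
$$

Now $(S-sT)_+^\gamma$ is a nonincreasing function of $\|x-\theta\|^2+sT(x)$. It vanishes outside $B$, and its integral is positive for all small $s$. We use Corollary 1 for $s<1$ and the bound $D\ge0$ for $s\ge1$ to obtain

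$$
\int_BWD\,\mathrm dx>d\int_0^\infty(1-s)_+\,m(s)\int_B(S-sT)_+^\gamma\,\mathrm dx\,\mathrm ds\ge d\int_BM\,\mathrm dx .
$$

Finally, $M\ge TS^{\gamma+1}/\{(\gamma+1)(T+bS)^2\}$. As $d>2$, (15) gives

$$
\Delta(\theta)<\kappa a\left(a-\frac{d-2}{\gamma+1}\right)\int_B\frac{TS^{\gamma+1}}{(T+bS)^2}\,\mathrm dx,
$$

which is (14). □

## 4 Positive part estimators

When $a>b$, the factors in (2) and (3) can be negative and the estimate can leave $\mathcal C$. Truncating the factor at zero repairs this. Since $\langle\theta,PX\rangle$ may be negative in a wide cone, truncation need not reduce the loss pointwise. The next lemma allows us to compare the risks.

**Lemma 1** *Let $\theta\in\mathcal C$, and let $G(\cdot,\cdot)$ be nonincreasing in its first argument. Then*

$$
\int G\big(T(x),\|x-\theta\|\big)\,\langle\theta,x-\theta\rangle\,\mathrm dx\le0
$$

*whenever the integral converges absolutely.*

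*Proof* We may assume $\theta\ne0$. For $z\perp\theta$ and $\rho>0$, pair the point $x=z+(1+\rho)\theta$ with its reflection $x'=z+(1-\rho)\theta$. The two points are equidistant from $\theta$, and $\langle\theta,x-\theta\rangle=-\langle\theta,x'-\theta\rangle>0$. We have $\|x\|\ge\|x'\|$, while $\|Qx\|\le\|Qx'\|$ by (4). Hence $T(x)\ge T(x')$, and each pair makes a nonpositive contribution. □

**Theorem 4** *(a) In Theorem 2, and in Theorem 3 when $k\ge2$, replacing the shrinkage factor by its positive part does not increase the risk at any $\theta\in\mathcal C$.*

*(b) Let $X\sim N_p(\theta,I)$. The estimator $(1-a/\|PX\|^2)_+PX$ dominates $PX$ whenever $a>0$ and $(a+4)(1+2/a)^2\le2d$. In particular, this holds for $a=d-2$ if $d\ge10$.*

*Proof* (a) Let $f(z)=\{a/(b+z)-1\}_+$ and $F(z)=\int_z^\infty f$. In the normal case, truncation lowers the loss by $f(T)^2T+2f(T)\langle\theta,PX\rangle$. By Stein's identity and Lemma 1,

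$$
2E_\theta[f(T)\langle\theta,PX\rangle]=-E_\theta[F(T)\langle\theta,X-\theta\rangle]\ge0, \tag{16}
$$

which proves the claim.

In the spherical case we condition on the radius and use the notation of the proof of Theorem 3. Now $f(T)$ is replaced by $f(z)$ with $z=T/S$. As $\gamma\ge1$, the function $S^\gamma F(T/S)$ is Lipschitz on $B$ and tends to zero at $\partial B$. Integrating its derivative in the direction $\theta$ gives

$$
\int_BS^{\gamma-1}f(z)\langle\theta,Px\rangle\,\mathrm dx=-\int_BS^{\gamma-1}\{\gamma F(z)+zf(z)\}\langle\theta,x-\theta\rangle\,\mathrm dx .
$$

The expression in braces has derivative $(1-\gamma)f(z)+zf'(z)\le0$. By Lemma 1 the right side is nonnegative, as required.

(b) Put $\phi=\min(1,a/T)$ and $g=a/(2+T)$. Write $\phi=g+\chi-f$, where $\chi=(\phi-g)_+$ and $f=(g-1)_+$. Stein's identity with (13), Stein's identity with $D\ge0$, and (16) give, respectively,

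$$
\begin{aligned}
E_\theta[g\,\langle PX,X-\theta\rangle]&>E_\theta[adT/(2+T)^2+2Tg'],\\
E_\theta[\chi\,\langle PX,X-\theta\rangle]&\ge E_\theta[2T\chi'],\\
E_\theta[f\,\langle PX,X-\theta\rangle]&\le E_\theta[Tf].
\end{aligned}
$$

It follows from (10) that

$$
\Delta(\theta)<E_\theta\left[T\left\{\phi^2+2f-4(g+\chi)'-\frac{2ad}{(2+T)^2}\right\}\right].
$$

For $T<a-2$ we have $\phi^2+2f=2g-1\le g^2$, so the term in braces is at most $a(a+4-2d)/(2+T)^2$. For $a-2<T<a$ it is at most $1-2ad/(2+a)^2$. For $T>a$ it equals $a(a+4)/T^2-2ad/(2+T)^2$. All three quantities are nonpositive under the stated condition.

For $a=d-2$ the condition reads $d^2-10d+8\ge0$, which holds when $d\ge10$. □

## 5 Sharpness of the constants

The constants are tested by sending $\theta$ to infinity along a line contained in the cone.

**Theorem 5** *Let $a,b>0$ and let the errors be standard normal. In (a) and (b), suppose that $\mathcal C$ contains a line.*

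*(a) If $\delta_{a,b}$ dominates $PX$, then $a\le2(d-2)$. If $\tilde\delta_{a,b}$ dominates $PX$, then $a\le2(d-2)/(k+2)$.*

*(b) If $a=2(d-2)$ and $\delta_{a,b}$ dominates $PX$, then $b\ge\operatorname{Var}\{T(Z)\}/d-2$.*

*(c) For each $b<2$ there is a closed convex cone with $d>2$ for which $\delta_{2(d-2),b}$ does not dominate $PX$.*

*Proof* Let $e$ be a unit vector with $\pm e\in\mathcal C$, so that $P(x+\lambda e)=Px+\lambda e$ for all real $\lambda$. Take $X=\lambda e+Z$ and put $Z_0=\langle e,Z\rangle$ and $T_1=T(Z)-Z_0^2$. Then $T=(\lambda+Z_0)^2+T_1$ and $D=D(Z)$, and the pair $(T_1,D)$ is independent of $Z_0$. With $A=b+(\lambda+Z_0)^2$, the bound

$$
\lambda^2/(b+T)\le\lambda^2/A\le2+2Z_0^2/b \tag{17}
$$

justifies the following limits as $\lambda\to\infty$.

(a) For $\delta_{a,b}$, (12) gives $\lambda^2\Delta(\lambda e)\to a\{a-2(d-2)\}$. For $\tilde\delta_{a,b}$, condition on $U$ and apply (12) and (17) with $a\|U\|^2$ and $b\|U\|^2$ in place of $a$ and $b$. The limit is then $ak\{a(k+2)-2(d-2)\}$. Domination requires these limits to be nonpositive.

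(b) When $a=2(d-2)$, (12) and the equality $E[(d-D)/A]=0$ give

$$
\frac{\Delta(\lambda e)}{2a}=E\left[\frac{d-D}{b+T}-\frac{bd}{(b+T)^2}\right]
=E\left[\frac{(D-d)T_1}{A(A+T_1)}-\frac{bd}{(A+T_1)^2}\right].
$$

Hence $\lambda^4\Delta(\lambda e)/(2a)\to\operatorname{Cov}\{D(Z),T(Z)\}-bd$. Stein's identity gives $E[T(Z)^2]=E[T(Z)D(Z)]+2d$, so the covariance equals $\operatorname{Var}\{T(Z)\}-2d$. The claim follows.

(c) We use circular cones, which McCoy and Tropp (2014) show to be extremal for this variance. For $\mu>0$ let

$$
\mathcal C=\{(x_0,x_1,x')\in\mathbb R\times\mathbb R\times\mathbb R^n:\ \|x'\|\le\mu x_1/\sqrt n\}.
$$

This cone contains a line, and

$$
T(Z)=Z_0^2+\Big[\max_{0\le\beta\le\arctan(\mu/\sqrt n)}\big(Z_1\cos\beta+\|Z'\|\sin\beta\big)\Big]_+^2 .
$$

As $n\to\infty$, $T(Z)$ converges in probability to $Z_0^2+(Z_1+\mu)_+^2$. Its moments converge too, since the maximum is at most $|Z_1|+\mu\|Z'\|/\sqrt n$. As $\mu\to\infty$, the mean and variance of the limit are asymptotic to $\mu^2$ and $4\mu^2$. The lower bound in (b) can therefore be made arbitrarily close to 2. □

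Thus, for a cone containing a line, some estimator (2) with $a,b>0$ dominates $PX$ if and only if $d>2$.

## 6 Examples

The values of $d$ used below can be found in Amelunxen et al. (2014).

*Example 1 (Simple order)* Let $\mathcal C=\{\theta:\theta_1\le\dots\le\theta_p\}$, so that $PX$ is the isotonic regression of $X$. Here $d=H_p=1+1/2+\dots+1/p$, and $\mathcal C$ contains the constant vectors. In the normal case with $a>0$ and $b\ge2$, Theorems 2 and 5 show that $\delta_{a,b}$ dominates isotonic regression if and only if $a\le2(H_p-2)$. Such an $a$ exists exactly when $p\ge4$.

*Example 2 (Shrinkage toward a subspace)* Suppose $\mathcal C$ contains a subspace $L$, and let $\Pi$ be the orthogonal projection onto $L$. Then $PX-\Pi X$ is the projection of $X-\Pi X$ onto $\mathcal C\cap L^\perp$, a cone of statistical dimension $d-\dim L$. The vector $(X-\Pi X,U)$ is spherically symmetric in $L^\perp\times\mathbb R^k$. By Theorem 3, $PX$ is dominated by

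$$
\Pi X+\left(1-\frac{a\|U\|^2}{2\|U\|^2/k+\|PX-\Pi X\|^2}\right)(PX-\Pi X),\qquad 0<a\le\frac{2(d-\dim L-2)}{k+2}.
$$

For the simple order this shrinks the isotonic fit toward the grand mean. It applies when $H_p>3$, that is, when $p\ge11$.

*Example 3 (Self-dual cones)* If $\mathcal C^*=-\mathcal C$, then $d=p/2$. For $p\ge5$ the ranges in Theorems 2 and 3 are $0<a\le p-4$ and $0<a\le(p-4)/(k+2)$. This covers the orthant and the Lorentz cone. It also covers the positive semidefinite $q\times q$ matrices under the Frobenius norm, for which $p=q(q+1)/2$ and $q\ge3$. No description of faces or curvatures is required.

## 7 Extensions and comments

The restriction $\theta\in\mathcal C$ cannot be dropped from our results, as it can from the risk comparison for (1). Take the orthant and $\theta=\lambda(1,-1,\dots,-1)$. As $\lambda\to\infty$ we have $D\to1$, and (12) gives $\lambda^2\Delta(\theta)\to a(a+2)>0$ for all $a,b>0$. In particular, Theorem 2 cannot be proved by showing that the unbiased estimator of the risk difference is nonpositive.

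The results extend to elliptical symmetry with a known shape matrix $\Sigma$ and loss $(\delta-\theta)^{\mathrm T}\Sigma^{-1}(\delta-\theta)$. Projections and norms are then taken in this metric, and $d$ is the statistical dimension of $\Sigma^{-1/2}\mathcal C$.

We have not shown that the offset $2/k$ in Theorem 3 is the smallest possible for a fixed $k$. Nor have we determined the exact range of $a$ for a given cone that contains no line. For the orthant, taking $\theta=(\lambda,0,\dots,0)$ in (12) and letting $\lambda\to\infty$ shows that $a\le p-3$ is necessary, whereas Theorem 2 allows $a\le p-4$. Finally, we make no claim that (3) dominates (1), or that either is admissible.

## 8 Appendix

We prove (5) by combining two known devices. Ehrhard's inequality shows that a convex function of a Gaussian vector is skewed to the right in the sense of van Zwet (1964); compare Paouris and Valettas (2018). The logarithmic Sobolev inequality is applied to $T(Z)$ as in McCoy and Tropp (2014, Lemma 4.9).

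**Lemma 2** *For $s>0$ and $y=s/(1+2s)$,*

$$
\psi(y)-\psi(-s)\ge\frac{sd}{1+s}\left\{1-\frac{s^2}{(1+2s)(1+3s)}\right\}>s(1-s)\,d .
$$

*Proof* Let $\xi=T(Z)/2$ and $\mu=E\xi=d/2$, and let $\Phi$ be the standard normal distribution function. Ehrhard's (1983) inequality states that $A\mapsto\Phi^{-1}\{\Pr(Z\in A)\}$ is concave under Minkowski combinations of convex sets. As $T$ is convex, $H(z)=\Phi^{-1}\{\Pr(\xi\le z)\}$ is concave on $\mathbb R$, with values in $[-\infty,\infty)$. Hence $H(\mu+z)+H(\mu-z)$ is nonincreasing in $z\ge0$, and it equals $-\infty$ for $z>\mu$. It follows that, for some $z_0\in[0,\mu]$, the function

$$
q(z)=\Pr(\xi>\mu+z)-\Pr(\xi\le\mu-z)=\Phi\{-H(\mu+z)\}-\Phi\{H(\mu-z)\}
$$

is nonpositive on $[0,z_0)$ and nonnegative on $(z_0,\infty)$. Since $\int_0^\infty q=E(\xi-\mu)=0$,

$$
E\sinh\{y(\xi-\mu)\}=y\int_0^\infty\{\cosh(yz)-\cosh(yz_0)\}\,q(z)\,\mathrm dz\ge0 .
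$$

Equivalently,

$$
\psi(y)-\psi(-y)\ge yd=\frac{sd}{1+2s}. \tag{18}
$$

The Gaussian logarithmic Sobolev inequality states that

$$
E[ge^g]-E[e^g]\log E[e^g]\le\tfrac12E[\|\nabla g\|^2e^g]
$$

for continuously differentiable $g=g(Z)$ for which these expectations are finite. Take $g=\alpha T/2$, so that $\|\nabla g\|^2=\alpha^2T$. This gives $\alpha\psi'(\alpha)-\psi(\alpha)\le\alpha^2\psi'(\alpha)$. Therefore $h(\alpha)=(1-\alpha)\psi(\alpha)/\alpha$ is nonincreasing on $(-\infty,0)$, with limit $d/2$ at 0. In particular $h(-s)\ge h(-y)\ge d/2$, and

$$
\psi(-y)-\psi(-s)=\frac{s\,h(-s)}{1+s}-\frac{s\,h(-y)}{1+3s}\ge\frac{s^2d}{(1+s)(1+3s)}. \tag{19}
$$

Adding (18) and (19) gives the first inequality of the lemma. The second holds because $d>0$ and the term in braces exceeds $1-s^2$. □
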